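# The Cost of a Non-Competitive Arm in Correlated Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best-arm identification when the player knows *pseudo-rewards*, which are upper bounds on the expected reward of one arm given the reward of another. Gupta, Joshi and Yağan showed that only $C$ *competitive* arms out of $K$ contribute to the $\log(1/\delta)$ term of the sample complexity, because samples of the best arm rule out the others. The best arm has to be found first, however, so we ask what the non-competitive arms cost. The answer depends on the shape of the pseudo-reward functions. Suppose the best arm leads by $\Delta$, and each function stays within $\kappa$ of its chord, whose slope is at least $-\beta$. When $\max(\beta,\kappa)\ge16\Delta$, the minimax sample complexity is
$$\Theta\left(\frac{C\log(1/\delta)}{\Delta^2}+K\,\frac{\kappa^2+\min(\beta^2,\Delta)}{\Delta^2}\right),$$
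with no hidden logarithms. When $\max(\beta,\kappa)\le\Delta/8$, the second term disappears. With binary rewards, a non-competitive arm therefore costs $\Theta(1/\Delta)$ samples, and costs nothing if the pseudo-rewards are nondecreasing. With three reward values it costs $\Theta(1/\Delta^2)$. The $1/\Delta$ rate arises because many arms cannot all be strongly negatively correlated.

## 1 Introduction

In fixed-confidence *best-arm identification*, a player samples $K$ arms with unknown reward distributions. The player must name the arm with the largest mean, with error probability at most $\delta$. If rewards lie in $[0,1]$ and the best mean leads by $\Delta$, the worst case requires $\Theta(K\log(1/\delta)/\Delta^2)$ samples [4, 5].

**Best-arm identification with pseudo-rewards.** Gupta, Joshi and Yağan [1] give the player functions $s_{\ell,k}$ satisfying
$$\mathbb E[R_\ell\mid R_k]\le s_{\ell,k}(R_k).\tag{1}$$
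Samples of arm $k$ then bound the mean of arm $\ell$ from above. An arm is *non-competitive* if the bound obtained from the best arm lies below the second-best mean. In their guarantee for the C-LUCB algorithm, such arms contribute only a term that stays bounded as $\delta\to0$.

**What does a non-competitive arm cost?** That bounded term has order $K^2\log(K/\Delta)/\Delta^2$. At moderate confidence it exceeds the cost of ignoring the pseudo-rewards. Some cost is to be expected, since non-competitiveness only describes what can be learned from the best arm, and the player does not know which arm that is. We ask whether pseudo-rewards that help to *verify* the best arm must also help to *find* it.

**The answer depends on the shape of the pseudo-rewards.** The minimax sample complexity is $\Theta(C\log(1/\delta)/\Delta^2)$ plus $K$ times the following cost per arm.

| Pseudo-reward functions | Cost per arm |
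|---|---|
| Affine and nondecreasing | $0$ |
| Affine (always the case for binary rewards) | $\Theta(1/\Delta)$ |
| Within $\kappa$ of their chords | $\Theta(1/\Delta+\kappa^2/\Delta^2)$ |
| Unrestricted, or nondecreasing on three reward values | $\Theta(1/\Delta^2)$ |

*Table 1: The cost of a non-competitive arm. The upper bounds hold for arbitrary rewards in $[0,1]$.*

**The C-Knockout algorithm.** Our algorithm runs a knockout tournament among pairs of arms that are cheap to compare. Consider affine pseudo-rewards and arms of constant variance, and fix $\rho>0$. A comparison costs about $\rho^2/\Delta^2$ samples if neither of the two slopes is below $-\rho$. It costs about $1/\rho^2$ if one of the two bounds (1) is loose by about $\rho$ on average. Otherwise, (1) forces a negative correlation of order $\rho$, and only $O(1/\rho)$ arms can be pairwise correlated in this way. So most arms can be given a cheap opponent, and $\rho=\sqrt\Delta$ gives the cost $1/\Delta$.

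**Organization of the paper.** Section 2 describes the model and Section 3 discusses earlier work. Section 4 presents C-Knockout, and Section 5 states the upper and lower bounds. Section 6 removes the need to know $C$ and $\Delta$. Complete proofs are in the appendices.

## 2 The Correlated Multi-Armed Bandit Model

### 2.1 Problem formulation

Rewards take values in a set $\mathcal R\subseteq[0,1]$ containing $0$ and $1$. A *table* is a family of measurable functions $s_{\ell,k}:\mathcal R\to[0,1]$ for $\ell\ne k$. An *instance* consists of $\mathcal R$, a table, and a joint law of $(R_1,\dots,R_K)$ that satisfies (1) almost surely and has a unique best arm $k^*$. The player knows $\mathcal R$ and the table. Each sample reveals one chosen coordinate of a fresh draw, and $N$ denotes the total number of samples.

Arm $k$ has mean $\mu_k$ and variance $\sigma_k^2$. Put $\Delta_k=\mu_{k^*}-\mu_k$ for $k\neq k^*$, and $\Delta_{k^*}=\Delta_{\min}=\min_{k\ne k^*}\Delta_k$. The *expected pseudo-reward* and its *slack* are
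$$\phi_{\ell,k}=\mathbb E[s_{\ell,k}(R_k)],\qquad \xi_{\ell,k}=\phi_{\ell,k}-\mu_\ell\ge0.$$

**Definition 1 (Competitive arms [1]).** The competitive set is
$$\mathcal C=\{k^*\}\cup\{\ell\ne k^*:\phi_{\ell,k^*}\ge\mu_{k^*}-\Delta_{\min}\}.$$

An algorithm is *$\delta$-correct* on a class if, on each instance of the class, it stops almost surely and outputs $k^*$ with probability at least $1-\delta$. Throughout, $\delta\le1/10$, and all constants in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.2 Descent and curvature of pseudo-rewards

Split each pseudo-reward into its chord and a residual:
$$s_{\ell,k}(r)=s_{\ell,k}(0)+b_{\ell,k}\,r+h_{\ell,k}(r),\qquad b_{\ell,k}=s_{\ell,k}(1)-s_{\ell,k}(0)\in[-1,1].$$

**Definition 2 (Descent and curvature).** A table has *descent* at most $\beta$ if every $b_{\ell,k}\ge-\beta$. It has *curvature* at most $\kappa$ if every $|h_{\ell,k}(r)|\le\kappa$.

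We take $\beta,\kappa\in[0,1]$, and $\beta=\kappa=1$ imposes no restriction. For $\gamma\in(0,1]$, define
$$\psi(\gamma)=\begin{cases}0&\text{if }\max(\beta,\kappa)\le\gamma/8,\\[1mm] \dfrac{\kappa^2+\min(\beta^2,\gamma)}{\gamma^2}&\text{otherwise.}\end{cases}$$
This function is nonincreasing and satisfies $\psi(2\gamma)\le\psi(\gamma)/2$.

For $2\le C\le K$, let $\mathcal I=\mathcal I(K,C,\Delta,\beta,\kappa)$ be the class of $K$-armed instances with $|\mathcal C|\le C$, $\Delta_{\min}\ge\Delta$, descent at most $\beta$ and curvature at most $\kappa$. The *minimax sample complexity* $N^*$ is the infimum of $\sup_{\mathcal I}\mathbb E[N]$ over algorithms that are $\delta$-correct on $\mathcal I$.

### 2.3 Special case: binary rewards

If $\mathcal R=\{0,1\}$, as with clicks, every table has curvature zero. This remains true when unknown entries are filled with the maximum reward, as suggested in [1]. The descent is zero when $s_{\ell,k}(0)\le s_{\ell,k}(1)$ for all pairs.

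## 3 Related Prior Work

### 3.1 Correlated arms

Pseudo-rewards were developed for regret minimization, first with a latent random source [3] and then in the form (1) [2]. The closest work to ours is [1]. Its authors note that their dependence on $K$ is loose, and they leave lower bounds open. We know of no later bound that improves this dependence in their model. Other uses of correlation in best-arm identification need richer observations, such as several rewards from one draw [13] or a proxy paired with each reward [14].

### 3.2 Finding and verifying the best arm

Asymptotically optimal methods such as Track-and-Stop [8] determine the coefficient of $\log(1/\delta)$, which does not capture the cost studied here. For unstructured bandits, the costs that matter at moderate confidence are studied in [10, 11, 12].

Karnin [9] proposed finding a candidate at constant confidence and then verifying it at confidence $1-\delta$. Our outer loop follows his scheme. Using median elimination [4] to find the candidate would cost $O(K/\Delta^2)$. Our contribution is an optimal procedure for this first step, together with matching lower bounds.

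### 3.3 Techniques from other settings

Knockout tournaments with noisy comparisons are classical [15]. Bounding the number of negatively correlated variables through the variance of their sum is the argument behind Plotkin's bound [16]. Our confidence widths use empirical standard deviations, as in [17]. Lemma 6 is the averaging argument of [18].

## 4 Proposed C-Knockout Algorithm

### 4.1 Dominance between two arms

Fix a margin $\gamma\in(0,1]$ and write $\bar h_{\ell,k}=\mathbb E[h_{\ell,k}(R_k)]$. The *true point* of a pair $(k,\ell)$ is $(\mu_k,\mu_\ell,\bar h_{\ell,k},\bar h_{k,\ell})$. For any $z\in\mathbb R^4$, put $\mu_k(z)=z_1$, $\mu_\ell(z)=z_2$, and
$$\phi_{\ell,k}(z)=s_{\ell,k}(0)+b_{\ell,k}z_1+z_3,\qquad \phi_{k,\ell}(z)=s_{k,\ell}(0)+b_{k,\ell}z_2+z_4.$$

**Definition 3 (Dominance).** Arm $k$ *dominates* arm $\ell$ at $z$ if
$$\min\{\mu_k(z),\phi_{k,\ell}(z)\}\ \ge\ \max\{\mu_\ell(z),\phi_{\ell,k}(z)\}+\gamma.$$
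Arm $\ell$ dominates arm $k$ at $z$ if this holds with the subscripts $k$ and $\ell$ exchanged.

Slacks are nonnegative. Hence, **if $\gamma\le\Delta_{\min}$, the best arm dominates every non-competitive arm at their true point.** Testing for dominance somewhere in a box is a linear program in four variables.

### 4.2 One knockout round

A round receives an integer $C\ge1$, a margin $\gamma$ and a set of $M$ active arms. It sets
$$\rho=16\big(\kappa+\min(\beta,\sqrt\gamma)\big)+(C/M)^{3/4},\qquad \epsilon=\frac{\gamma}{60\rho},$$
$$\eta=2^{-16}\big((M/K)^{1/4}+(C/M)^{1/4}\big),\qquad n=2\left\lceil\frac1{2\eta\epsilon^2}\right\rceil.$$
A *batch* from arm $k$ consists of $n$ fresh samples $X_1,\dots,X_n$. It gives empirical averages $\hat\mu_k$, $\hat h_{\ell,k}$ and $\hat\phi_{\ell,k}$, and the variance estimate $\hat\sigma_k^2=\frac1n\sum_{i\le n/2}(X_{2i}-X_{2i-1})^2$. Estimates always refer to the current batch.

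1. **Pairing strategy.** If $\rho\ge\beta$, pair the arms uniformly at random, leaving at most one out. Otherwise, proceed as follows.

   (a) Draw a batch from each arm. The *scale* of arm $k$ is the least $t\in\{4\rho,8\rho,16\rho,\dots\}$ with $t\ge\hat\sigma_k+\rho$. Let $M_t$ count the arms of scale $t$. If $M_t<tM/64$, leave them unpaired. Otherwise, shuffle them and cut them into *blocks* of $256t/\rho$ arms, of which the last may be shorter.

   (b) Draw a second batch from each arm in a block, and put $\hat\xi_{\ell,k}=\hat\phi_{\ell,k}-\hat\mu_\ell$. Join two arms in the same block of scale $t$ if
   $$\min(b_{\ell,k},b_{k,\ell})>-5\rho/t\qquad\text{or}\qquad\max(\hat\xi_{\ell,k},\hat\xi_{k,\ell})>\rho t/8.\tag{2}$$
   Pair the arms along a maximal matching of this graph.

2. **Elimination criterion.** For each pair, draw a *final batch* from both arms. Form the box centered at $(\hat\mu_k,\hat\mu_\ell,\hat h_{\ell,k},\hat h_{k,\ell})$ with half-widths
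$$\epsilon\min(1,\hat\sigma_k+\epsilon),\qquad\epsilon\min(1,\hat\sigma_\ell+\epsilon),\qquad\gamma/8,\qquad\gamma/8.$$
Eliminate each arm that dominates its opponent nowhere in this box. Unpaired arms stay active.

### 4.3 Searching, screening and stopping

Let $A_0$ be a large absolute constant. With our unoptimized estimates, $A_0=10^{28}$ suffices.

**Search$(C,\gamma)$** first builds a shortlist.

- If $\psi(\gamma)=0$, it uses no samples for this. It keeps arm $k$ if there are at most $C-1$ arms that $k$ dominates nowhere in $[0,1]^2\times[-\kappa,\kappa]^2$.
- If $\psi(\gamma)>0$, it starts with all arms and plays rounds while $M>A_0C$. It aborts if a round eliminates fewer than $M/4$ arms.

It then returns the output of median elimination on the shortlist, with accuracy $\gamma/2$ and error probability $1/20$. After an abort, or if the shortlist is empty, it returns arm 1.

**Screen$(j,n,\delta')$** draws $n$ fresh samples of arm $j$ and returns
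$$D=\{j\}\cup\Big\{\ell\ne j:\hat\phi_{\ell,j}\ge\hat\mu_j-\sqrt{2\log(1/\delta')/n}\Big\}.$$

**C-Knockout** makes attempts $i=1,2,\dots$, with $\delta_i=\delta2^{-i-1}$.

1. Let $j=\text{Search}(C,\Delta)$.
2. Let $D=\text{Screen}(j,n_i,\delta_i)$, where $n_i=\lceil640(\log(1/\delta_i)/\Delta^2+K\psi(\Delta))\rceil$.
3. If $|D|\le C$, run median elimination on $D$ with accuracy $\Delta/2$ and error probability $\delta/2$, and output its answer.

## 5 Sample Complexity Results

### 5.1 Analysis of C-Knockout

**Theorem 1.** *C-Knockout is $\delta$-correct on $\mathcal I(K,C,\Delta,\beta,\kappa)$. On every instance of this class,*
$$\mathbb E[N]=O\left(\frac{C\log(1/\delta)}{\Delta^2}+K\psi(\Delta)\right).$$

*Proof Sketch.* With accurate estimates, both arms survive a comparison only if one slope is steeply negative and both slacks are small. Such arms are negatively correlated, so a maximal matching leaves few arms of a block unpaired. The blocks are small and random, so $k^*$ rarely meets a competitive arm. The choice of $\eta$ makes the costs and the error probabilities of the rounds sum geometrically, which avoids logarithmic factors. Appendices B and C give the proof.

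### 5.2 Matching lower bounds

**Theorem 2.** *Let $\Delta\le1/256$. Then $N^*=\Omega(C\log(1/\delta)/\Delta^2)$. If $\max(\beta,\kappa)\ge16\Delta$, then also $N^*=\Omega(K\psi(\Delta))$.*

*Proof Sketch.* We hide an arm with advantage $a$ among identical arms, so that finding it costs $\Omega(K/a^2)$. One table must be valid for every position of this arm, and must make the identical arms non-competitive. Descent permits $a\asymp\Delta/\min(\beta,\sqrt\Delta)$ with binary rewards. Curvature permits $a\asymp\Delta/\kappa$ with three reward values and a nondecreasing table. Appendix D gives the constructions.

**Corollary 1.** *If $\Delta\le1/256$ and $\max(\beta,\kappa)\notin(\Delta/8,16\Delta)$, then*
$$N^*=\Theta\left(\frac{C\log(1/\delta)}{\Delta^2}+K\psi(\Delta)\right).$$

In the excluded window, $\psi(\Delta)\le512$, so there we determine the order of $N^*$ only up to an additive $O(K)$. Table 1 follows from Corollary 1 and the form of the lower-bound instances.

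The player only observes marginal distributions. Nevertheless, the $1/\Delta$ rate depends on the existence of a joint law. Define a *pairwise instance* by requiring only that every two marginals have some coupling that satisfies (1) in both directions.

**Theorem 3.** *Let $K\ge3$ and $\Delta\le1/256$. Over binary pairwise instances with $|\mathcal C|=2$ and $\Delta_{\min}\ge\Delta$, the minimax sample complexity is $\Omega(K/\Delta^2)$.*

The proof is in Appendix D. It follows that no analysis using only the inequalities $\mu_\ell\le\phi_{\ell,k}$ can establish the $1/\Delta$ rate.

### 5.3 Comparison with the C-LUCB algorithm

**Dependence on $K$.** Theorem 2 of [1] has an additive term of order $K^2\log(K/\Delta)/\Delta^2$ when $\Delta_{\min}=\Delta$. Ours is $O(K/\Delta^2)$ for all tables, $O(K/\Delta)$ for binary tables, and zero for nondecreasing binary tables.

**Moderate confidence.** Take binary rewards, $C=2$, constant $\delta$ and $K\asymp1/\Delta$. C-Knockout uses $O(\Delta^{-2})$ samples, the same order as for two arms. The unstructured worst case is $\Theta(\Delta^{-3})$, and the bound in [1] has order $\Delta^{-4}\log(1/\Delta)$.

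**Unconditional expectation.** The expectation in [1] is conditioned on an event on which the confidence intervals hold. Ours includes all runs.

## 6 A Variant of C-Knockout for Unknown $C$ and $\Delta$

C-LUCB does not need to know $C$ or $\Delta$. The following variant does not either. It reads $\beta$ and $\kappa$ from the table and runs stages $i=1,2,\dots$, with $B=2^i$ and $\delta_i=\delta/(4i^2)$.

1. Consider each $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $K\psi(\gamma)\le B$ and $B\gamma^2\ge2$, and skip the stage if there is none. Write $B\gamma^2=2^m$, put $C_\gamma=\lceil2^m/m^2\rceil$, and let $j_\gamma=\text{Search}(C_\gamma,\gamma)$.
2. For each $\gamma$, draw $480C_\gamma/\gamma^2$ fresh samples of $j_\gamma$. Its *score* is their average minus $\gamma/4$. Let $j$ be the candidate with the highest score.
3. Run exponential-gap elimination [6] on $\text{Screen}(j,B,\delta_i)$ with error probability $\delta_i$. If it stops within $B$ samples, output its answer.

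**Theorem 4.** *This variant is $\delta$-correct on all instances. With $H=\sum_{k\in\mathcal C}\Delta_k^{-2}$,*
$$\mathbb E[N]=O\left(H\log\frac{\log(2K/\Delta_{\min})}{\delta}+\frac{|\mathcal C|\log^2|\mathcal C|}{\Delta_{\min}^2}+K\psi(\Delta_{\min}/2)\right).$$

The proof is in Appendix E. The bound keeps the instance-dependent term $H\log(1/\delta)$ of [1], and the cost per arm gains no logarithmic factor.

## 7 Concluding Remarks

Affine pseudo-rewards that make the best arm easy to verify also make it easier to find. Curved pseudo-rewards need not, even with three reward values. These results concern rates. Our constants are far too large for direct use, and we report no experiments. Two directions seem worth pursuing.

**A practical algorithm.** An index policy that achieves the $1/\Delta$ rate with small constants would be useful for click data.

**Choosing the table.** Any function above a valid pseudo-reward is also valid. Replacing a curved pseudo-reward by an affine majorant removes the curvature but may enlarge $\mathcal C$. We do not know how best to make this trade for a given table.

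## References

[1] S. Gupta, G. Joshi, O. Yağan. Best-arm identification in correlated multi-armed bandits. arXiv:2109.04941, 2021.

[2] S. Gupta, S. Chaudhari, G. Joshi, O. Yağan. Multi-armed bandits with correlated arms. *IEEE Trans. Inf. Theory*, 2021.

[3] S. Gupta, G. Joshi, O. Yağan. Correlated multi-armed bandits with a latent random source. *ICASSP*, 2020.

[4] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[5] S. Mannor, J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.

[6] Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

[7] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[8] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

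[9] Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

[10] M. Simchowitz, K. Jamieson, B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

[11] L. Chen, J. Li, M. Qiao. Towards instance optimal bounds for best arm identification. *COLT*, 2017.

[12] J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

[13] E. M. Saad, G. Blanchard, N. Verzelen. Covariance-adaptive best arm identification. *NeurIPS*, 2023.

[14] T. Ma, H. Qin, R. Zhu, J. Zuo. Best-arm identification with generative proxy. arXiv:2607.06879, 2026.

[15] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

[16] M. Plotkin. Binary codes with specified minimum distance. *IRE Trans. Inf. Theory*, 1960.

[17] A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

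[18] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

## Appendix A. Standard Results from Previous Works

**Fact 1 (Median elimination [4]).** On $m$ arms with rewards in $[0,1]$, median elimination with accuracy $\alpha$ and error probability $\delta$ uses $O(m\log(1/\delta)/\alpha^2)$ samples. With probability at least $1-\delta$, it returns an arm whose mean is within $\alpha$ of the best.

**Fact 2 (Exponential-gap elimination [6]).** Suppose rewards lie in $[0,1]$ and the best arm is unique. With probability at least $1-\delta$, exponential-gap elimination returns the best arm within $O\big(\sum_{k\ne k^*}\Delta_k^{-2}\log(\log(4/\Delta_k)/\delta)\big)$ samples.

**Fact 3 (Change of measure [7]).** Suppose an algorithm is $\delta$-correct on two instances with different best arms and mutually absolutely continuous marginals $\nu_k,\nu_k'$. If $N_k$ counts its samples of arm $k$, then $\sum_k\mathbb E_\nu[N_k]\,\mathrm{KL}(\nu_k,\nu'_k)\ge\log\frac1{2.4\delta}$.

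## Appendix B. Intermediate Lemmas for the Knockout Rounds

**Lemma 1 (Undecided pairs).** *Suppose $k$ dominates $\ell$ at $z$, and $\ell$ dominates $k$ at $z'$. Suppose both points are within $w>0$ of the true point in the first two coordinates, and within $\gamma/4$ in the last two. Then*
$$\min(b_{\ell,k},b_{k,\ell})\le-\frac{\gamma}{4w}\qquad\text{and}\qquad\max(\xi_{\ell,k},\xi_{k,\ell})\le4w.$$

*Proof.* Put
$$x=\mu_k(z)-\mu_k(z'),\qquad u=\phi_{\ell,k}(z')-\phi_{\ell,k}(z)\le-b_{\ell,k}x+\gamma/2,$$
$$y=\mu_\ell(z')-\mu_\ell(z),\qquad v=\phi_{k,\ell}(z)-\phi_{k,\ell}(z')\le-b_{k,\ell}y+\gamma/2.$$
Adding a dominance inequality at $z$ to the reverse one at $z'$ shows that each of $x+u$, $y+v$ and $u+v$ is at least $2\gamma$.

The first bound gives $(1-b_{\ell,k})x>0$, so $0<x\le2w$. Likewise $0<y\le2w$. The third gives $-b_{\ell,k}x-b_{k,\ell}y\ge\gamma$. One of these two terms is at least $\gamma/2$, which proves the claim about slopes.

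Dominance at $z$ gives $\phi_{\ell,k}-\mu_k\le-\gamma+2w+\gamma/4\le2w$. Dominance at $z'$ gives $\mu_k-\mu_\ell\le2w$. Hence $\xi_{\ell,k}\le4w$, and $\xi_{k,\ell}\le4w$ by symmetry. ∎

**Lemma 2 (Few arms are pairwise undecided).** *Let $t\ge\rho>0$ and $\kappa\le\rho/16$. Suppose every arm of a set $S$ has $\sigma_k\in[t/4,t]$, and every pair in $S$ satisfies*
$$\min(b_{\ell,k},b_{k,\ell})\le-5\rho/t,\qquad\max(\xi_{\ell,k},\xi_{k,\ell})\le3\rho t/16.\tag{3}$$
*Then $|S|\le17t/\rho$.*

*Proof.* Order a pair so that $b_{\ell,k}\le-5\rho/t$. Since $R_k\ge0$, (1) gives $\mathbb E[R_kR_\ell]\le\mathbb E[R_ks_{\ell,k}(R_k)]$. Therefore
$$\begin{aligned}\mathrm{Cov}(R_k,R_\ell)&\le\mathrm{Cov}\big(R_k,s_{\ell,k}(R_k)\big)+\mu_k\xi_{\ell,k}\\&\le b_{\ell,k}\sigma_k^2+\kappa\sigma_k+\xi_{\ell,k}\ \le\ (-5+1+3)\frac{\rho t}{16}=-\frac{\rho t}{16}.\end{aligned}$$
With $m=|S|$, we obtain
$$0\le\mathrm{Var}\Big(\sum_{k\in S}R_k\Big)\le mt^2-m(m-1)\frac{\rho t}{16}.$$
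Thus $m\le1+16t/\rho\le17t/\rho$. ∎

**Lemma 3 (One round).** *Suppose $|\mathcal C|\le C$, $\gamma\le\Delta_{\min}$, $M>A_0C$, and $k^*$ is active. With probability at least $1-54\eta-2^{14}(C/M)^{1/4}$, the round keeps $k^*$ and eliminates at least $M/4$ arms.*

*Proof.* If $\rho<\beta$, the definition of $\rho$ forces $\beta>\sqrt\gamma$. In that case,
$$16\sqrt\gamma\le\rho<1\qquad\text{and}\qquad\epsilon\le\rho/15360.\tag{4}$$

**Step 1: accurate arms.** Call arm $k$ *accurate* if each batch drawn from it in this round satisfies the corresponding condition below.

- In step (a): $|\hat\sigma_k-\sigma_k|\le\epsilon$.
- In step (b), at scale $t$: $|\hat\mu_k-\mu_k|\le\epsilon t$, and $|\hat h_{\ell,k}-\bar h_{\ell,k}|\le\epsilon t$ for every other arm $\ell$ in its block.
- In the final batch, against $\ell$: $|\hat\mu_k-\mu_k|\le\epsilon\sigma_k$, $|\hat\sigma_k-\sigma_k|\le\epsilon$, and $|\hat h_{\ell,k}-\bar h_{\ell,k}|\le\gamma/8$.

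The estimate $\hat\sigma_k^2$ averages $n/2$ independent variables in $[0,1/2]$ with mean $\sigma_k^2$, so its variance is at most $\sigma_k^2/n$. For $\sigma_k>0$ we have $|\hat\sigma_k-\sigma_k|\le|\hat\sigma_k^2-\sigma_k^2|/\sigma_k$. Hence $\mathbb E(\hat\sigma_k-\sigma_k)^2\le1/n$, which also holds when $\sigma_k=0$.

We now use Chebyshev's inequality and $1/(n\epsilon^2)\le\eta$. The first condition fails with probability at most $\eta$. When it holds, $\sigma_k\le t$, so the second fails with conditional probability at most
$$\eta+\frac{256t}{\rho}\cdot\frac{\kappa^2\eta}{t^2}\le2\eta.$$
Since $\epsilon\kappa\le\gamma/8$, the third fails with probability at most $3\eta$, conditionally on the pairing. Thus the number $Y$ of inaccurate arms satisfies $\mathbb E[Y]\le6\eta M$, and $\Pr(Y>M/8)\le48\eta$.

If both final batches of a pair satisfy the third condition, the box contains the true point. Every point of the box is then within $\gamma/4$ of the true point in the last two coordinates. In the coordinate for $\mu_k$ it is within $2\epsilon\min(1,\sigma_k+2\epsilon)$, and similarly for $\mu_\ell$.

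**Step 2: a pair of accurate arms loses a member.** Suppose both arms survive. If $\rho\ge\beta$, Lemma 1 with $w=2\epsilon$ gives a slope of at most $-7.5\rho<-\beta$, which is impossible.

If $\rho<\beta$, both standard deviations are at most the common scale $t$. By (4), Lemma 1 applies with $w=3\epsilon t$. It gives a slope of at most $-5\rho/t$ and slacks of at most $12\epsilon t$. The slack estimates in step (b) have error at most $3\epsilon t$, so they are at most $15\epsilon t<\rho t/8$. This contradicts (2).

**Step 3: at most $M/4$ accurate arms are unpaired.** This is clear when $\rho\ge\beta$, so assume (4). Every occupied scale is below $4$, so the distinct occupied scales sum to less than $8$. The scales left out in step (a) therefore hold at most $M/8$ arms.

Let $S$ be the set of accurate unpaired arms in a block of scale $t$. The matching is maximal, so no pair in $S$ satisfies (2). Since $3\epsilon t\le\rho t/16$, every pair in $S$ satisfies (3).

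If $t=4\rho$, then (3) requires a slope below $-1$, so $|S|\le1$. If $t\ge8\rho$, minimality of the scale gives $\sigma_k>t/2-2\rho\ge t/4$ for $k\in S$, and Lemma 2 applies. In both cases $|S|\le17t/\rho$. Summing over blocks, the number of accurate unpaired arms is at most
$$\frac M8+\sum_t\Big(\frac{\rho M_t}{256t}+1\Big)\frac{17t}\rho\le\frac M8+\frac{17M}{256}+\frac{136}\rho\le\frac M4.$$
The last step uses $1/\rho\le(M/C)^{3/4}\le A_0^{-1/4}M$.

If $Y\le M/8$, at least $M-M/4-2Y\ge M/2$ arms lie in pairs of accurate arms. By Step 2, at least $M/4$ arms are then eliminated.

**Step 4: the best arm survives.** If $\rho\ge\beta$, arm $k^*$ meets a competitive arm with probability at most $(C-1)/(M-1)\le C/M$.

Otherwise, condition on the scales, and suppose the scale $t$ of $k^*$ is not left out. Any given other arm shares a block with $k^*$ with probability at most $(256t/\rho)/M_t\le2^{14}/(\rho M)$. So in both cases $k^*$ meets a competitive arm with probability at most $2^{14}(C/M)^{1/4}$.

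Against a non-competitive arm, $k^*$ survives whenever the box contains the true point. Conditionally on the pairing, this fails with probability at most $6\eta$. Adding the three error probabilities proves the lemma. ∎

## Appendix C. Proof of Theorem 1

**Lemma 4 (Search).** *On every instance and every run, Search$(C,\gamma)$ uses $O(C/\gamma^2+K\psi(\gamma))$ samples. If $|\mathcal C|\le C$ and $\gamma\le\Delta_{\min}$, it returns $k^*$ with probability at least $0.9$.*

*Proof.* **Case 1: $\psi(\gamma)=0$.** Here $2\kappa\le\gamma/4$ and $\beta<\gamma/4$. By Lemma 1 with $w=1$, every pair contains an arm that dominates the other nowhere in $[0,1]^2\times[-\kappa,\kappa]^2$. A shortlist of size $m$ therefore satisfies $\binom m2\le m(C-1)$, so $m\le2C-1$. If $|\mathcal C|\le C$ and $\gamma\le\Delta_{\min}$, the shortlist contains $k^*$, because each of these boxes contains its true point.

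**Case 2: $\psi(\gamma)>0$.** Each round after the first starts with at most $3/4$ as many arms as the previous one. On every run, summing over the rounds played gives
$$\sum(M/K)^{1/4}\le15,\qquad\sum(C/M)^{1/4}\le15A_0^{-1/4}.\tag{5}$$
Since $\psi(\gamma)>0$, we have $\rho\ge2\gamma$, so $n=O(\rho^2/(\eta\gamma^2))$. A round therefore uses at most
$$3Mn=O\left(\frac M\eta\Big(\psi(\gamma)+\frac{(C/M)^{3/2}}{\gamma^2}\Big)\right)=O\left(K\psi(\gamma)\Big(\frac MK\Big)^{3/4}+\frac C{\gamma^2}\Big(\frac CM\Big)^{1/4}\right)$$
samples. By (5), the total is $O(K\psi(\gamma)+C/\gamma^2)$.

Now assume $|\mathcal C|\le C$ and $\gamma\le\Delta_{\min}$. Apply Lemma 3 conditionally to each round, up to the first failure. By (5), the probability of an abort or of losing $k^*$ is at most
$$54\cdot30\cdot2^{-16}+15\cdot2^{14}A_0^{-1/4}\le1/20.$$

In both cases the shortlist has $O(C)$ arms, and Fact 1 completes the proof. ∎

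**Lemma 5 (Screen).** *Let $\delta'\le1/10$ and $D=\text{Screen}(j,n,\delta')$.*

*(i) For every $j$, $\Pr(k^*\notin D)\le\delta'$.*

*(ii) If $j=k^*$, $\gamma\le\Delta_{\min}$ and $n\ge640(\log(1/\delta')/\gamma^2+K\psi(\gamma))$, then $D\subseteq\mathcal C$ with probability at least $0.95$.*

*Proof.* For $j\ne k^*$, the variable $s_{k^*,j}(R_j)-R_j$ lies in $[-1,1]$ and has nonnegative mean. Hoeffding's inequality gives (i).

For (ii), the estimation error of $\hat\phi_{\ell,j}-\hat\mu_j$ is
$$(b_{\ell,j}-1)(\hat\mu_j-\mu_j)+(\hat h_{\ell,j}-\bar h_{\ell,j}).$$
Chebyshev's inequality gives $\Pr(|\hat\mu_j-\mu_j|>\gamma/8)\le16/(n\gamma^2)\le1/40$. If $\psi(\gamma)=0$, every residual error is at most $2\kappa\le\gamma/4$. Otherwise, some residual error exceeds $\gamma/4$ with probability at most $16K\kappa^2/(n\gamma^2)\le1/40$.

Outside these events, every non-competitive arm has $\hat\phi_{\ell,j}-\hat\mu_j<-\gamma/2$. It is excluded because $\sqrt{2\log(1/\delta')/n}<\gamma/2$. ∎

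*Proof of Theorem 1.* By Lemmas 4 and 5(ii), each attempt is the last with conditional probability at least $0.85$. The first two steps of attempt $i$ cost
$$O\left(\frac{C+i+\log(1/\delta)}{\Delta^2}+K\psi(\Delta)\right).$$
The final call to median elimination costs $O(C\log(1/\delta)/\Delta^2)$. Attempt $i$ is reached with probability at most $0.15^{\,i-1}$, so summing gives the bound on $\mathbb E[N]$.

An incorrect output requires that some screen omits $k^*$ or that the final call fails. The probability of this is at most $\sum_i\delta_i+\delta/2=\delta$. ∎

## Appendix D. Proofs of Theorems 2 and 3

Let $K\ge3$ and $a\ge\Delta$. Let $\nu$ and $\nu^*$ be laws with means $1/2$ and $p=1/2+a$, and let $s$ be a function with
$$\mathbb E_{\nu^*}[s]<p-\Delta.\tag{6}$$
We use the table with $s_{\ell,k}=s$ for $k,\ell<K$, and with all pseudo-rewards to and from arm $K$ equal to $1$.

For $j<K$, instance $P_j$ gives arm $j$ the law $\nu^*$. The other arms with index below $K$, which we call *ordinary*, have law $\nu$. Arm $K$ is an independent Bernoulli variable with mean $p-\Delta$. Then $\Delta_{\min}=\Delta$, and (6) gives $\mathcal C=\{j,K\}$. Each construction below specifies $\nu$, $\nu^*$, $s$ and the dependence between the arms.

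**Lemma 6.** *Any algorithm that is $\delta$-correct on $P_1,\dots,P_{K-1}$ satisfies*
$$\max_j\mathbb E_j[N]\ge\frac{K-1}{100\,\mathrm{KL}(\nu,\nu^*)}.$$

*Proof.* Let $T$ be this maximum, which we may assume finite, and put $d=\mathrm{KL}(\nu,\nu^*)$. Truncate the algorithm after $\lfloor4T\rfloor$ samples, and let $F_j$ be the event that it outputs $j$ by then. Markov's inequality gives $P_j(F_j)\ge0.65$.

Let $P_0$ give all arms below $K$ the law $\nu$, leaving arm $K$ unchanged. No correctness is required under $P_0$. The chain rule and Pinsker's inequality give
$$P_j(F_j)\le P_0(F_j)+\sqrt{\mathbb E_0[N_j]\,d/2}.$$
The events $F_j$ are disjoint, and $\sum_jN_j\le4T$. Averaging over $j$ gives $0.65\le\frac12+\sqrt{2Td/(K-1)}$, which implies the claim. ∎

*Proof of Theorem 2.* **The competitive arms.** Let arms $1,\dots,C$ be independent Bernoulli variables, with mean $1/2+\Delta$ for arm 1 and mean $1/2$ for the others. The remaining arms are identically zero. Set $s_{\ell,k}\equiv1$ for $\ell\le C$, and $s_{\ell,k}\equiv0$ otherwise.

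This instance lies in $\mathcal I$. It remains in $\mathcal I$ if the mean of any one arm $j\in\{2,\dots,C\}$ is raised to $1/2+2\Delta$. Fact 3 gives $\mathbb E[N_j]=\Omega(\log(1/\delta)/\Delta^2)$, and summing proves the first bound. This also proves the second bound when $K=2$, so assume $K\ge3$.

**Descent.** Suppose $b=\min(\beta,\sqrt\Delta)\ge16\Delta$. Put $a=2\Delta/b$, so that $2b\le a\le1/8$. Let $\nu$ and $\nu^*$ be Bernoulli laws, and let
$$s(r)=p-b(r-\tfrac12).\tag{7}$$
The table has descent $b$ and curvature zero. Since $\mathbb E_{\nu^*}[s]=p-2\Delta$, (6) holds.

Given $R_j$, let the ordinary arms be independent Bernoulli variables with mean
$$\frac12-\frac{b(R_j-p)}{4p(1-p)}.\tag{8}$$
This number lies in $[\frac12-b,\frac12+b]$ and has expectation $\frac12$. For an ordinary arm $\ell$, we get $\mathrm{Cov}(R_j,R_\ell)=-b/4$. As $R_\ell$ is binary with variance $1/4$, it follows that $\mathbb E[R_j\mid R_\ell]=s(R_\ell)$. For every other $k<K$, conditional independence gives
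$$\mathbb E[R_\ell\mid R_k]\le\tfrac12+b\le p-\tfrac b2=\min s.$$
So (1) holds. Since $\mathrm{KL}(\nu,\nu^*)\le a^2/(p(1-p))\le5a^2$, Lemma 6 gives $N^*=\Omega(Kb^2/\Delta^2)$.

**Curvature.** Suppose $\kappa\ge16\Delta$. Put $\lambda=\min(\kappa,1/16)$ and $a=\Delta/\lambda\le1/16$. List functions on $\mathcal R=\{0,\frac12,1\}$ by their three values, and set
$$\nu=(\tfrac13,\tfrac13,\tfrac13),\qquad f=(-1,-1,2),\qquad\tau=a(-3,4,-1),$$
$$\nu^*=\nu+\tau,\qquad s=p+\tfrac\lambda2f.$$
The law $\nu^*$ has mean $p$, and all its masses exceed $1/7$. The function $s$ is nondecreasing and has curvature $3\lambda/4\le\kappa$. Also $\mathbb E_{\nu^*}[s]=p-\frac32\Delta$, so (6) holds.

Let $Z$ be a uniform sign. Given $Z$, let the arms below $K$ be independent. Give each ordinary arm the conditional law $(1+\sqrt\lambda Zf)/3$, and give arm $j$ this law plus $\tau$. All masses are nonnegative, since $\sqrt\lambda\le1/4$ and $a\le1/16$. The marginals are $\nu$ and $\nu^*$, and
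$$\mathbb E[R_\ell\mid Z]=\tfrac12+a\mathbf 1\{\ell=j\}+\tfrac{\sqrt\lambda}2Z\qquad(\ell<K).$$

For an ordinary arm $k$, we have $\mathbb E[Z\mid R_k]=\sqrt\lambda f(R_k)$. Hence (1) holds when we condition on arm $k$. For arm $j$, we have $\mathbb E[Z\mid R_j=r]=\sqrt\lambda f(r)\nu(r)/\nu^*(r)$. Using $-f\tau\le4a$, every ordinary arm $\ell$ satisfies
$$\mathbb E[R_\ell\mid R_j=r]-s(r)=-a-\frac{\lambda f(r)\tau(r)}{2\nu^*(r)}\le-a+14\lambda a<0.$$
So (1) holds in all cases. Finally, $\mathrm{KL}(\nu,\nu^*)\le\sum_r\tau(r)^2/\nu^*(r)\le182a^2$ and $\lambda\ge\kappa/16$. Lemma 6 gives $N^*=\Omega(K\kappa^2/\Delta^2)$.

**Combining the constructions.** We have $\sqrt\Delta\ge16\Delta$. Thus, if $\max(\beta,\kappa)\ge16\Delta$, the larger of $\min(\beta,\sqrt\Delta)$ and $\kappa$ is at least $16\Delta$. The corresponding construction gives $N^*=\Omega(K\psi(\Delta))$. ∎

*Proof of Theorem 3.* Use Bernoulli laws and the function (7), now with $b=1/2$ and $a=4\Delta\le1/64$. Again (6) holds.

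Couple arm $j$ with an ordinary arm $\ell$ by (8). As before, $\mathbb E[R_j\mid R_\ell]=s(R_\ell)$. In the other direction,
$$s(R_j)-\mathbb E[R_\ell\mid R_j]=\frac a2+\frac{2a^2(R_j-p)}{1-4a^2}>0.$$
Couple two ordinary arms so that they differ with probability $3/4$. Then $\mathbb E[R_\ell\mid R_k]=s(R_k)-a$.

Each $P_j$ is therefore a pairwise instance. The proof of Lemma 6 uses only marginals, so it gives the bound $\Omega(K/a^2)=\Omega(K/\Delta^2)$. ∎

## Appendix E. Proof of Theorem 4

**Correctness.** By Lemma 5(i) and Fact 2, stage $i$ outputs a wrong arm with probability at most $2\delta_i$. These probabilities sum to less than $\delta$.

**Cost of a stage.** Since $\psi(2\gamma)\le\psi(\gamma)/2$, the margins used in a stage satisfy $\sum_\gamma K\psi(\gamma)\le2B$. Different margins give different integers $m\ge1$, so
$$\sum_\gamma\frac{C_\gamma}{\gamma^2}\le B\sum_{m\ge1}(m^{-2}+2^{-m})\le3B.$$
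By Lemma 4, the stage always uses $O(B)$ samples.

**Late stages.** Let $T$ be the expression inside the $O(\cdot)$ in Theorem 4, and let $\gamma^*$ be the power of two in $(\Delta_{\min}/2,\Delta_{\min}]$. Suppose $B\ge AT$ for a sufficiently large absolute constant $A$. With $y=B/H\ge A$, we have
$$H\log i\le H\log(1+\log_2H)+B\,\frac{\log(1+\log_2y)}y.$$
The first term is $O(T)$, because $\Delta_{\min}^{-2}\le H\le K\Delta_{\min}^{-2}$. The second is an arbitrarily small fraction of $B$ when $A$ is large. Consequently:

- the margin $\gamma^*$ is used, and $C_{\gamma^*}\ge|\mathcal C|$, because $B(\gamma^*)^2\ge\frac A4|\mathcal C|\log^2|\mathcal C|$;
- the sample size $n=B$ satisfies Lemma 5(ii) for $\gamma^*$ and $\delta_i$;
- the budget $B$ exceeds the bound in Fact 2, with error probability $\delta_i$, for every subset of $\mathcal C$ containing $k^*$.

Lemma 4 gives $j_{\gamma^*}=k^*$ with probability at least $0.9$. By Chebyshev's inequality, the probability that some average in step 2 has error above its own $\gamma/4$ is at most
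$$\sum_\gamma\frac1{120C_\gamma}\le\frac1{120}\sum_{m\ge1}\frac{m^2}{2^m}=\frac1{20}.$$
Outside these two failures, the candidate $j_{\gamma^*}$ scores at least $\mu_{k^*}-\gamma^*/2$. Every suboptimal candidate scores at most $\mu_{k^*}-\Delta_{\min}$. Hence $j=k^*$.

By Lemma 5(ii) and Fact 2, the stage therefore stops with probability at least $1-0.1-0.05-0.05-\delta_i>3/4$, whatever happened in earlier stages.

Let $i_0$ be the first stage with $2^{i_0}\ge AT$. Then
$$\mathbb E[N]=O\Big(2^{i_0}+\sum_{i\ge i_0}2^i\,4^{-(i-i_0)}\Big)=O(T).$$
In particular, the algorithm stops almost surely. ∎
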